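\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}{Proposition}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{dfntn}{Definition}[section]
\newtheorem{rmrk}{Remark}[section]

\title{A constructive Farkas lemma without a dual attainment hypothesis: choosing the generator of the cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pouchol, Tr\'elat and Zhang proved a Farkas lemma for the system $Ax=b$, $x\in P$, where the cone $P$ is generated by a bounded closed convex set in a Hilbert space. It produces an exact solution under two extra hypotheses: the dual problem must have a minimiser, and a subdifferential must be a singleton. We show that, for any feasible $b$, both can be secured by an arbitrarily small change of the generator. This holds for weakly compact generators in any Banach space. One generator serves all right-hand sides whose approximate problems converge at a common rate, however slow. In particular, one generator serves every feasible $b$ for semialgebraic cones, closed or not, for finitely many equations on $L^p_+$ with $1<p<\infty$, and for almost every matrix on any closed pointed convex cone in $\R^d$. For closed cones, the solution obtained is the one of least norm. Counterexamples show that the generator must depend on $A$, and that in general no single generator serves all feasible $b$.
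\end{abstract}

\tableofcontents

\section{Introduction and main results}

Let $X$ and $Y$ be real Banach spaces, $A\in\mathcal L(X,Y)$, and $P\subset X$ a convex cone containing $0$. Given $b\in Y$, we want to decide whether the system
\begin{equation}\label{system}
Ax=b,\qquad x\in P
\end{equation}
is solvable and, if so, to obtain a solution by minimising an unconstrained convex function.

A \textbf{generator} of $P$ is a weakly compact convex set $K\ni0$ such that $P=\cone(K):=\{\lambda x,\ \lambda\geq0,\ x\in K\}$. In a Hilbert space, a convex set is weakly compact exactly when it is closed and bounded. Neither $P$ nor $A(P)$ need be closed. Let $j_K$ and $\sigma_K$ be the gauge and the support function of $K$. For $\e\geq0$, consider the primal and dual problems
\begin{gather}
\pi_\e(b):=\inf\big\{\tfrac12j_K^2(x),\ \|Ax-b\|\leq\e\big\},\tag{$\mathcal P_\e$}\\
\inf_{y\in Y^*}J_\e(y),\qquad J_\e(y):=\tfrac12\sigma_K^2(A^*y)-\scl yb+\e\|y\|,\tag{$\mathcal D_\e$}
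\end{gather}
and the set-valued reconstruction map
\[\Pi_K(z):=\sigma_K(z)\,\argmax_{x\in K}\,\scl zx,\qquad z\in X^*.\]
In a Hilbert space, $\Pi_K=\sigma_K\,\partial\sigma_K$. If moreover $P$ is closed and $K=P\cap B_X$, with $B_X$ the closed unit ball, then $\Pi_K$ is the projection onto $P$.

\subsection{Farkas' lemma beyond closedness}

The classical Farkas alternative requires $A(P)$ to be closed \cite{CK}. Quantitative criteria which avoid this assumption were found for closed cones in \cite{HL,Las}. Our starting point is the following extension, whose method originates in control theory \cite{PTZ24}.

\begin{thrm}[Pouchol, Tr\'elat, Zhang {\cite[Theorems 1.3 and 1.5]{PTZ}}]\label{thm-PTZ}
Let $X,Y$ be Hilbert spaces and $K$ a generator of $P$. Then $b\in A(P)$ if and only if there is $c>0$ with $\scl yb\leq c\,\sigma_K(A^*y)$ for all $y$. In that case $(\mathcal P_0)$ has a solution $x^\star$. If $(\mathcal D_0)$ also has a solution $y^\star$, then $x^\star\in\Pi_K(A^*y^\star)$.
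\end{thrm}

To get a formula for $x^\star$ from this theorem, one must assume that $(\mathcal D_0)$ has a solution and that $\Pi_K(A^*y^\star)$ is a singleton. The second property is supplied by hypothesis (H) of \cite{PTZ}. The first can fail even for a Lorentz cone in $\R^3$ with $K=P\cap B_X$ \cite[Section 4.4]{PTZ}. In \cite[Section 1.5]{PTZ}, the authors single out this difficulty, raise the possibility of an optimal choice of generator, and anticipate an extension to reflexive spaces.

\subsection{Main contributions}

We treat the generator as an object to be chosen, and obtain the following.
\begin{itemize}
\item For any feasible $b$, both extra hypotheses hold after an arbitrarily small change of $K$, in any Banach spaces. The step that creates the dual minimiser leaves the solutions of $(\mathcal P_0)$ unchanged. This is our main result, Theorem~\ref{thm-main}.
\item A rate condition describes the sets of right-hand sides that a single generator can serve (Remark~\ref{rk-necessary}). For least-norm solutions and compact $A$, it has an intrinsic form (Theorem~\ref{thm-closed}).
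\item For several large classes of systems, including all semidefinite ones, a single generator serves the whole of $A(P)$, without any constraint qualification (Theorem~\ref{thm-global}).
\end{itemize}

\paragraph{Related literature.}
For the quadratic cost, dual attainment is tied to constraint qualifications, see \cite{DLW} and \cite[Section 4.1]{PTZ}. When these fail, the usual remedy is to replace $P$ by a face that depends on $b$ \cite{BW,CDW}, or to use an extended dual with further variables and conic constraints \cite{LP}. Here the cone is kept, the dual problem remains unconstrained on $Y^*$, and in Theorem~\ref{thm-global} the vector $b$ enters only through the linear term.

Two devices in our proof come from renorming theory. Forcing a supremum to be attained by inserting factors that decrease slowly to $1$ is standard in polyhedral renorming \cite{FPST,BS}. Recovering rotundity from a weighted sum of squares is a form of Asplund's averaging \cite{Asp}. We combine them so as to preserve the minimisers on every fibre of $A$. The statement for a single $b$ is similar in spirit to the existence of general source conditions in linear inverse problems \cite{MH}.

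\subsection{Constructive characterisations}

For a nonnegative sublinear function $j$ which is finite on $P$, and $x,x'\in P$, set
\[\Delta_j(x,x'):=\tfrac12j^2(x)+\tfrac12j^2(x')-j^2\big(\tfrac{x+x'}2\big).\]

\begin{dfntn}
Let $K$ be a generator of $P$.
\begin{itemize}
\item $K$ is \textbf{rotund} if, for $x,x_i\in P$, the condition $\Delta_{j_K}(x,x_i)\to0$ implies $\|x_i-x\|\to0$.
\item A set $S\subset A(P)$ has a \textbf{common rate} for $K$ if there is a positive function $\omega$, with $\omega(\e)\to0$ as $\e\to0^+$, such that
\[\forall b\in S,\qquad \pi_0(b)-\pi_\e(b)=O(\omega(\e))\quad\text{as }\e\to0^+.\]
The implied constant, and the range of $\e$ where the bound holds, may depend on $b$.
\end{itemize}
\end{dfntn}

For the unit ball of a norm, the first notion is local uniform rotundity.

\subsubsection{Closed convex cone}

Suppose first that $X$ is uniformly convex, for instance a Hilbert space, and that $P$ is closed. Then $P\cap B_X$ is a rotund generator. For $b\in A(P)$, let $A_P^\dagger(b)$ be the solution of \eqref{system} of least norm.

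\begin{thrm}\label{thm-closed}
For $S\subset A(P)$, consider the following properties.
\begin{itemize}
\item[(a)] $S$ is covered by countably many compact subsets of $A(P)$, on each of which $A_P^\dagger$ has a continuous restriction.
\item[(b)] $S$ has a common rate for $P\cap B_X$.
\item[(c)] There is a rotund generator $\widetilde K$ of $P$ for which $A_P^\dagger(b)$ solves $(\mathcal P_0)$ for every $b\in A(P)$, and $(\mathcal D_0)$ has a solution $y^\star$ for every $b\in S$.
\end{itemize}
Then $(a)\implies(b)\implies(c)$, and in $(c)$ one has $\Pi_{\widetilde K}(A^*y^\star)=\{A_P^\dagger(b)\}$. If $A$ is compact, the three properties are equivalent.
\end{thrm}

\subsubsection{Cone generated by a weakly compact convex set}

We return to arbitrary Banach spaces. We say that a generator $\widetilde K$ is \textbf{$\eta$-close} to $K$ if $(1+\eta)^{-1}K\subset\widetilde K\subset K$.

\begin{thrm}\label{thm-main}
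Let $K$ be a generator of $P$ and $0<\eta\leq1$.
\begin{itemize}
\item[(i)] There is a rotund generator $\eta$-close to $K$. The reconstruction map of a rotund generator is single-valued and norm-to-norm continuous on $X^*$.
\item[(ii)] Every countable subset of $A(P)$ has a common rate for $K$. For every finite Borel measure on $A(P)$, so does some set of full measure.
\item[(iii)] If $S\subset A(P)$ has a common rate for $K$, there is a generator $\widetilde K$, $\eta$-close to $K$, such that:
\begin{itemize}
\item for every $b\in A(P)$, the problem $(\mathcal P_0)$ has the same solutions for $\widetilde K$ as for $K$;
\item for every $b\in S$, the problem $(\mathcal D_0)$ for $\widetilde K$ has a solution;
\item if $K$ is rotund, so is $\widetilde K$, and every such dual solution $y^\star$ gives the unique solution of $(\mathcal P_0)$ through
\[x^\star=\Pi_{\widetilde K}(A^*y^\star).\]
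\end{itemize}
\end{itemize}
\end{thrm}

Applying (i), and then (ii) and (iii) with $S=\{b\}$, removes both extra hypotheses from Theorem~\ref{thm-PTZ}. The generator in (iii) is given by formula \eqref{new-gauge} in terms of $K$, $A$, $\eta$ and $\omega$. It depends on $S$ only through the rate $\omega$.

\begin{rmrk}\label{rk-necessary}
If $y^\star$ solves $(\mathcal D_0)$, Proposition~\ref{prop-duality} gives $\pi_\e(b)\geq-J_\e(y^\star)=\pi_0(b)-\e\|y^\star\|$. Thus (iii) upgrades an arbitrarily slow rate to a linear one. It also follows that some rotund generator gives dual attainment throughout $S$ if and only if $S$ has a common rate for some rotund generator.
\end{rmrk}

\subsection{One generator for all right-hand sides}

Below, \emph{definable} means definable in an o-minimal expansion of the real field \cite{vdD}. Semialgebraic cones are definable, and so are the exponential and power cones. The space $\R^d$ carries its Euclidean norm.

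\begin{thrm}\label{thm-global}
Let $Y=\R^m$, and assume one of the following.
\begin{itemize}
\item[(a)] $X=\R^d$, the convex cone $P$ is definable, not necessarily closed, and $A$ is arbitrary.
\item[(b)] $P$ has a generator and $A(P)$ has at most countably many faces. The latter holds for every $A$ if $m\leq2$, or if $P$ is the positive cone of $X=L^p(\mu)$ with $1<p<\infty$.
\item[(c)] $X=L^2(0,T;\R^q)$, $P$ consists of the controls with values in a closed semialgebraic convex cone $P_0\subset\R^q$, and $Au=\int_0^Te^{(T-t)M}Bu(t)\,dt$ for some matrices $M,B$.
\item[(d)] $X=\R^d$, $P$ is closed and pointed, and $A$ lies outside a Lebesgue-null set of matrices depending on $P$.
\end{itemize}
Then $P$ has a rotund generator $\widetilde K$ such that, for every $b\in\R^m$, exactly one of the following holds:
\begin{enumerate}
\item $J_0$ has a minimiser, and $\Pi_{\widetilde K}(A^*y^\star)$ solves \eqref{system} for every minimiser $y^\star$;
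\item $\inf J_0=-\infty$, and \eqref{system} has no solution.
\end{enumerate}
If $P$ is closed and $X$ is uniformly convex, $\widetilde K$ can be chosen so that the solution obtained is always $A_P^\dagger(b)$.
\end{thrm}

\begin{rmrk}
The convex function $\Phi(y)=\frac12\sigma_{\widetilde K}^2(A^*y)$ has the continuous subgradient selection $A\Pi_{\widetilde K}(A^*y)$, so it is of class $C^1$. The theorem gives $\nabla\Phi(\R^m)=A(P)$, including those boundary points that belong to $A(P)$.
\end{rmrk}

\subsection{Remarks and perspectives}

\paragraph{Sharpness.} The conclusion of Theorem~\ref{thm-global} does not hold for all systems. Section~\ref{sec-limits} shows that it fails for a closed cone in $\R^4$ with $m=3$, and for unconstrained equations in Hilbert spaces when the range is not closed. It also shows that $\widetilde K$ must depend on $A$.

\paragraph{Class of cones.} In finite dimension, the convex cones that have a generator are exactly the $F_\sigma$ ones (Lemma~\ref{lem-generators}). This gives, in that setting, the direct description asked for in \cite[Section 1.5]{PTZ}.

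\paragraph{Scope.} We use the word constructive as in \cite[Section 4]{PTZ}: a dual minimiser exists and determines the solution. We do not claim that evaluating $\Pi_{\widetilde K}$ is cheaper than solving \eqref{system} by other means. Changing $K$ also changes its extreme points, so our results do not apply to the nonconvex relaxation of \cite{PTZ}. Finally, we do not know whether dual attainment alone, without uniqueness, can always be arranged on all of $A(P)$ in finite dimension.

\section{Mathematical framework}

\subsection{Notations}

Fix a generator $K$, and write $j=j_K$ and $F=\frac12j^2$. The function $j$ is sublinear with domain $P$, and $\{j\leq\alpha\}=\alpha K$ is weakly compact for $\alpha\geq0$. If $\tilde\jmath$ is sublinear and lower semicontinuous, with $j\leq\tilde\jmath\leq(1+\eta)j$, then $\{\tilde\jmath\leq1\}$ is a generator $\eta$-close to $K$ whose gauge is $\tilde\jmath$. Sublinearity gives, for any such gauge,
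\begin{equation}\label{Delta-pos}
\Delta_j(x,x')\geq\tfrac14\big(j(x)-j(x')\big)^2\geq0.
\end{equation}
Maximising $\alpha\scl zx-\frac12\alpha^2$ over $\alpha\geq0$ and $x\in K$ shows that $F^*=\frac12\sigma_K^2$ and that
\begin{equation}\label{Young}
x\in\Pi_K(z)\iff F(x)+F^*(z)\leq\scl zx\iff j(x)=\sigma_K(z)\ \text{ and }\ \scl zx=\sigma_K^2(z).
\end{equation}
In particular, $\Pi_K$ has a closed graph. It is also bounded on bounded sets.

For $b\in Y$ and integers $n\geq1$, define
\[v(b):=\inf\{j(x),\ Ax=b\},\qquad w_n(b):=\inf_{x\in X}\big(j(x)+n\|Ax-b\|\big).\]
The function $v$ is the gauge of the weakly compact convex set $A(K)$. It is lower semicontinuous, has domain $A(P)$, and vanishes only at $0$. Separating $b$ from $cA(K)$ gives
\begin{equation}\label{farkas}
v(b)=\inf\{c>0,\ \forall y\in Y^*,\ \scl yb\leq c\,\sigma_K(A^*y)\},
\end{equation}
so the solvability criterion of Theorem~\ref{thm-PTZ} holds in our setting.

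The function $w_n$ is sublinear with $0\leq w_n\leq n\|\cdot\|$, hence $n$-Lipschitz. Moreover $w_n\uparrow v$ pointwise on $Y$. Indeed $w_n\leq w_{n+1}\leq v$. If $w_n(b)<\alpha$ for all $n$, then $b$ is within distance $\alpha/n$ of the closed set $\alpha A(K)$ for all $n$, so $v(b)\leq\alpha$.

\subsection{Duality and optimality conditions}

The next proposition is the Banach space version of the duality used in \cite{PTZ}.

\begin{prpstn}\label{prop-duality}
Let $\e\geq0$ and $b\in Y$.
\begin{itemize}
\item[(i)] One has $\pi_\e(b)=-\inf J_\e$, and $(\mathcal P_\e)$ has a solution if this value is finite.
\item[(ii)] If $y$ solves $(\mathcal D_\e)$, every solution of $(\mathcal P_\e)$ lies in $\Pi_K(A^*y)$.
\item[(iii)] For any $y\in Y^*$, every $x\in\Pi_K(A^*y)$ solves $(\mathcal P_0)$ with right-hand side $Ax$.
\item[(iv)] If $\e>0$ and $b\in\overline{A(P)}$, then $(\mathcal D_\e)$ has a solution.
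\end{itemize}
\end{prpstn}

\begin{proof}
Primal attainment follows from weak compactness. The function $\pi_\e$ is proper and convex, and its sublevel sets $\alpha A(K)+\e B_Y$ are weakly closed. Its conjugate is
\[\pi_\e^*(y)=\sup_{x\in X,\ \|e\|\leq\e}\big(\scl y{Ax+e}-F(x)\big)=F^*(A^*y)+\e\|y\|.\]
The Fenchel--Moreau theorem gives (i). In case (iv), $\pi_\e$ is bounded near $b$, so it has a subgradient at $b$, and this subgradient minimises $J_\e$.

For primal and dual solutions $x$ and $y$, (i) reads
\[0=\big[F(x)+F^*(A^*y)-\scl{A^*y}x\big]+\big[\scl y{Ax-b}+\e\|y\|\big].\]
Both brackets are nonnegative, so \eqref{Young} gives (ii). In (iii), with $b=Ax$, we have $F(x)\leq-J_0(y)\leq\pi_0(b)$ by \eqref{Young} and (i).
\end{proof}

\section{Proofs}

\paragraph{Outline of the proofs.} Sections~\ref{sec-rotund}, \ref{sec-rates} and \ref{sec-construction} prove the three parts of Theorem~\ref{thm-main}, in order. Section~\ref{sec-closed} deduces Theorem~\ref{thm-closed}. Section~\ref{sec-global} proves Theorem~\ref{thm-global} by checking the rate condition on all of $A(P)$.

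\subsection{Rotund generators}\label{sec-rotund}

By Troyanski's theorem \cite{Tro}, a Banach space which is the closed linear span of a weakly compact set has an equivalent locally uniformly rotund norm. Let $|\cdot|$ be such a norm on the closed span of $K$. In a Hilbert space, take the given norm. Scale it so that $|x|\leq\eta j(x)$ on $P$, and put
\begin{equation}\label{rotundify}
j_1:=(j^2+|\cdot|^2)^{1/2}\ \text{ on }P,\qquad j_1:=+\infty\ \text{ elsewhere}.
\end{equation}
This function is sublinear and lower semicontinuous, $j\leq j_1\leq(1+\eta)j$, and $\Delta_{j_1}\geq\Delta_{|\cdot|}$. So $\{j_1\leq1\}$ is a rotund generator $\eta$-close to $K$.

Now let $K$ be rotund, $x\in\Pi_K(z)$ and $x'\in\Pi_K(z')$. By \eqref{Young}, $z\in\partial F(x)$ and $z'\in\partial F(x')$. Adding the two subgradient inequalities at the point $\frac{x+x'}2$ gives
\[\Delta_j(x,x')\leq\tfrac12\scl{z-z'}{x-x'}.\]
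Taking $z'=z$ shows that $\Pi_K$ is single-valued. If $z'\to z$, then $x'$ stays bounded and the right-hand side tends to $0$, so $x'\to x$. This proves Theorem~\ref{thm-main}~(i).

\subsection{Common rates}\label{sec-rates}

\begin{lmm}\label{lem-rate}
A set $S\subset A(P)$ has a common rate if and only if there are positive numbers $r_n\to0$ such that $v(b)-w_n(b)=O(r_n)$ for each $b\in S$.
\end{lmm}

\begin{proof}
The point $b=0$ plays no role. Let $b\in A(P)\setminus\{0\}$ and $v_\e:=\sqrt{2\pi_\e}$. At $b$ we have
\[\tfrac12v\,(v-v_\e)\leq\pi_0-\pi_\e\leq v\,(v-v_\e),\qquad\min(v_\e,n\e)\leq w_n\leq v_\e+n\e.\]
The lower bound on $w_n$ comes from distinguishing whether $\|Ax-b\|\leq\e$ or not.

Given $\omega$, take $\e=n^{-1/2}$. For $n\geq v(b)^2$ we get $w_n(b)\geq v_\e(b)$, so $r_n=\omega(n^{-1/2})$ works. Given $(r_n)$, take $n=\lceil\e^{-1/2}\rceil$ and $\omega(\e)=r_n+n\e$.
\end{proof}

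\begin{lmm}\label{lem-pieces}
Let $S\subset\bigcup_{i\geq1}D_i\subset A(P)$, and suppose that $w_n\to v$ uniformly on each $D_i$. Then $S$ has a common rate. This applies when each $D_i$ is compact and $v|_{D_i}$ is continuous.
\end{lmm}

\begin{proof}
Let $e_{i,n}:=\sup_{D_i}(v-w_n)$ and $r_n:=\frac1n+\sum_i2^{-i}\min(1,e_{i,n})$. Then $r_n\to0$ by dominated convergence. For each $i$, we have $e_{i,n}\leq2^ir_n$ for all large $n$, so Lemma~\ref{lem-rate} applies. The last assertion follows from Dini's theorem.
\end{proof}

Taking singletons for the $D_i$ proves the first claim of Theorem~\ref{thm-main}~(ii). Taking the sets provided by Egorov's theorem proves the second.

\subsection{Exact solvability: construction of the generator}\label{sec-construction}

We now prove Theorem~\ref{thm-main}~(iii). We first approximate $v$ from above by sublinear functions $u_k$ that have subgradients on $S$. Replacing $j$ by $\max(j,u_k\circ A)$ would create a dual minimiser, but could enlarge the set of primal solutions. Averaging over $k$ restores that set. The subgradients survive the averaging because their growth in $k$ is eventually bounded by a sequence independent of $b$.

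Let $(r_n)$ be given by Lemma~\ref{lem-rate}. Replacing $r_n$ by a constant multiple of $\sup_{i\geq n}r_i$, we may assume that it is nonincreasing and at most $1$. Put $\rho_n:=r_n^{1/3}$. Since $r_n=o(\rho_n^2)$, every $b\in S$ has an index $k_0(b)$ such that
\begin{equation}\label{eventual}
\forall n\geq k_0(b),\qquad w_n(b)\geq(1-\rho_n^2)\,v(b).
\end{equation}
For $k\geq1$, let $t_k:=\eta/k$, and choose integers $k\leq n_k\leq N_k$ with
\begin{equation}\label{indices}
\rho_{n_k}\leq\tfrac14t_k,\qquad\rho_{N_k}\leq\tfrac12\rho_{n_k}.
\end{equation}
Define
\[u_k:=\sup_{n\geq1}\,(1+t_k\rho_n)\,w_n.\]
This function is sublinear and lower semicontinuous on $Y$. As $w_n\uparrow v$,
\begin{equation}\label{sandwich}
v\leq u_k\leq(1+t_k)\,v.
\end{equation}

\begin{lmm}\label{lem-subgradients}
Let $b\in S$, $k\geq1$ and $l:=\max(k,k_0(b))$. There is $y_k\in Y^*$ such that
\[\scl{y_k}\cdot\leq u_k\ \text{ on }Y,\qquad\scl{y_k}b=u_k(b),\qquad\|y_k\|\leq2N_l.\]
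\end{lmm}

\begin{proof}
Write $\rho=\rho_{n_l}$, so that $\rho\leq t_l/4\leq t_k/4$. For $n\geq N_l$, \eqref{eventual} and \eqref{indices} give
\begin{align*}
(1+t_k\rho)\,w_{n_l}(b)&\geq(1+t_k\rho)(1-\rho^2)\,v(b)\geq(1+t_k\rho-2\rho^2)\,v(b)\\
&\geq(1+\tfrac12t_k\rho)\,v(b)\geq(1+t_k\rho_n)\,w_n(b).
\end{align*}
Hence the supremum defining $u_k(b)$ is attained at some $n\leq N_l$. For this $n$, the Hahn--Banach theorem provides a linear form $y\leq w_n$ with $\scl yb=w_n(b)$. It satisfies $\|y\|\leq n$, and we take $y_k:=(1+t_k\rho_n)y$.
\end{proof}

Let $\lambda_k:=c\,2^{-k}/N_k$, where $c>0$ is such that $\sum_k\lambda_k=1$. Define
\begin{equation}\label{new-gauge}
g_k:=\max(j,\,u_k\circ A),\qquad\tilde\jmath:=\Big(\sum_{k\geq1}\lambda_k\,g_k^2\Big)^{1/2},\qquad\widetilde K:=\{\tilde\jmath\leq1\}.
\end{equation}
The $g_k$ are nonnegative, sublinear and lower semicontinuous, and therefore so is $\tilde\jmath$. Since $v(Ax)\leq j(x)$, \eqref{sandwich} yields
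\begin{equation}\label{sandwich2}
j\leq g_k\leq(1+t_k)\,j.
\end{equation}
Thus $j\leq\tilde\jmath\leq(1+\eta)j$, and $\widetilde K$ is a generator $\eta$-close to $K$, with gauge $\tilde\jmath$.

\begin{lmm}\label{lem-same}
For every $b\in A(P)$, the problem $(\mathcal P_0)$ has the same solutions for $\widetilde K$ as for $K$. Its value for $\widetilde K$ is $\tilde\pi_0(b)=\frac12\sum_k\lambda_ku_k^2(b)$.
\end{lmm}

\begin{proof}
If $Ax=b$, then
\[\tilde\jmath^{\,2}(x)=\sum_k\lambda_k\max\big(j(x),u_k(b)\big)^2\geq\sum_k\lambda_ku_k^2(b),\]
and the right-hand side is finite. All weights are positive, so equality holds if and only if $j(x)\leq\inf_ku_k(b)$. By \eqref{sandwich}, this infimum is $v(b)$. Equality therefore holds exactly at the solutions of $(\mathcal P_0)$ for $K$, and such solutions exist.
\end{proof}

\begin{lmm}
For every $b\in S$, the problem $(\mathcal D_0)$ for $\widetilde K$ has a solution.
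\end{lmm}

\begin{proof}
Take the $y_k$ from Lemma~\ref{lem-subgradients}. For $k\geq k_0(b)$ we have $\lambda_k\|y_k\|\leq2c\,2^{-k}$, and $0\leq u_k(b)\leq2v(b)$ for all $k$. So the series
\[y^\star:=\sum_k\lambda_k\,u_k(b)\,y_k\]
converges in $Y^*$, and $\scl{y^\star}b=2\tilde\pi_0(b)$. For $x\in P$,
\[\scl{y^\star}{Ax}\leq\sum_k\lambda_ku_k(b)\,g_k(x)\leq\tfrac12\sum_k\lambda_k\big(u_k^2(b)+g_k^2(x)\big)=\tilde\pi_0(b)+\tfrac12\tilde\jmath^{\,2}(x).\]
Since $(\frac12\tilde\jmath^{\,2})^*=\frac12\sigma^2_{\widetilde K}$, this means that $\frac12\sigma_{\widetilde K}^2(A^*y^\star)\leq\tilde\pi_0(b)$. The dual functional for $\widetilde K$ is thus at most $-\tilde\pi_0(b)$ at $y^\star$. By Proposition~\ref{prop-duality}~(i), this is its infimum.
\end{proof}

\begin{lmm}
If $K$ is rotund, so is $\widetilde K$.
\end{lmm}

\begin{proof}
Let $x,x_i\in P$ with $\Delta_{\tilde\jmath}(x,x_i)\to0$. By \eqref{Delta-pos} applied to $\tilde\jmath$, there is $R$ such that $j\leq R$ at $x$, at all the $x_i$, and hence at the midpoints $\frac{x+x_i}2$. We have $\Delta_{\tilde\jmath}=\sum_k\lambda_k\Delta_{g_k}$ with nonnegative terms, so $\Delta_{g_k}(x,x_i)\to0$ for each $k$. By \eqref{sandwich2},
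\[\Delta_j(x,x_i)\leq\Delta_{g_k}(x,x_i)+\big((1+t_k)^2-1\big)R^2.\]
Letting $i\to\infty$ and then $k\to\infty$ gives $\Delta_j(x,x_i)\to0$, whence $x_i\to x$.
\end{proof}

The formula for $x^\star$ now follows from Proposition~\ref{prop-duality}~(ii) and Section~\ref{sec-rotund}. This completes the proof of Theorem~\ref{thm-main}.

\subsection{Closed convex case}\label{sec-closed}

We prove Theorem~\ref{thm-closed}. For $K=P\cap B_X$ we have $v=\|A_P^\dagger(\cdot)\|$ on $A(P)$, so (a) implies (b) by Lemma~\ref{lem-pieces}. Theorem~\ref{thm-main}~(iii) shows that (b) implies (c). The formula for $A_P^\dagger(b)$ follows from Proposition~\ref{prop-duality}~(ii) and rotundity.

Assume (c), with $A$ compact. The set $A^*(nB_{Y^*})$ is relatively compact in norm by Schauder's theorem, and it is weak$^*$ closed, so it is norm compact. Its image $E_n$ under the continuous map $\Pi_{\widetilde K}$ is a compact subset of $P$. By Proposition~\ref{prop-duality}~(iii), each $x\in E_n$ solves $(\mathcal P_0)$ for $\widetilde K$ with right-hand side $Ax$. That solution is unique by rotundity, so $x=A_P^\dagger(Ax)$.

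Thus $A$ is a continuous bijection from $E_n$ onto the compact set $A(E_n)$. Its inverse is the restriction of $A_P^\dagger$, which is therefore continuous. The sets $A(E_n)$ cover $S$ by Proposition~\ref{prop-duality}~(ii), and (a) follows.

\subsection{Finitely many equations}\label{sec-global}

We prove Theorem~\ref{thm-global}. Say that $v$ is \emph{piecewise continuous} if $A(P)$ is a countable union of compact sets on each of which $v$ has a continuous restriction. It suffices to find a rotund generator $K$ for which this holds. Indeed, Lemma~\ref{lem-pieces} then allows $S=A(P)$ in Theorem~\ref{thm-main}~(iii), and Proposition~\ref{prop-duality}~(i) gives $\inf J_0=-\infty$ for $b\notin A(P)$. Whenever $P$ is closed and $X$ is uniformly convex, we take $K=P\cap B_X$, which gives the last assertion of the theorem.

\paragraph{Case (a).} If $P$ is closed, $P\cap B_X$ is definable. Otherwise, Lemma~\ref{lem-generators} gives a definable generator, and \eqref{rotundify} with a multiple of the Euclidean norm turns it into a definable rotund one. In both cases $y\mapsto\sigma_K(A^*y)$ is definable.

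By \eqref{farkas}, $v$ and its domain $A(P)$ are then definable. The cell decomposition theorem \cite[Chapter 3]{vdD} partitions the domain of a definable function into finitely many locally closed sets on each of which the function is continuous. Locally closed subsets of $\R^m$ are $\sigma$-compact, so $v$ is piecewise continuous.

\paragraph{Case (b).} Let $K$ be any rotund generator. The set $A(P)$ is the union of the relative interiors of its faces. Each of these is $\sigma$-compact, and the finite convex function $v$ is continuous on it. Hence $v$ is piecewise continuous. A convex cone in a plane has finitely many faces, and the cone $L^p_+$ is treated in Lemma~\ref{lem-faces}.

\paragraph{Case (c).} Write $z_+$ for the projection of $z\in\R^q$ onto $P_0$. Then
\[\sigma_K^2(A^*y)=\int_0^T\big\|(B^\top e^{tM^\top}y)_+\big\|^2\,dt.\]
The projection is semialgebraic and $t\mapsto e^{tM^\top}$ is analytic near $[0,T]$. So the integrand is globally subanalytic on $\R^m\times[0,T]$. A finite parametric integral of a globally subanalytic function is a polynomial in globally subanalytic functions and logarithms of such functions \cite{CLR,CM}. It is therefore definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{vdDM}. The second paragraph of case (a) now applies.

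\paragraph{Case (d).} Restricting $A$ to the span of $P$, we may assume that $P$ has nonempty interior. If $m\geq d$, almost every $A$ is injective, and then $v$ is continuous on the closed set $A(P)$. If $m\leq2$, case (b) applies. So let $3\leq m<d$.

We use Zalgaller's extension \cite{Zal} of the Ewald--Larman--Rogers theorem; see also \cite[Section 2.3]{Sch}. It states that, for a convex body $C\subset\R^p$ and almost every subspace $E$ of a given dimension $1\leq k<p$, every translate of $E$ which meets $C$ but not its interior meets $C$ in a single point.

Let $\Omega$ be the nonempty open set of linear forms that are positive on $P\setminus\{0\}$. For $a\in\Omega$, the set $C_a:=P\cap\{a=1\}$ is a convex body in the hyperplane $\{a=1\}$. Fix $a_0\in\Omega$. For $c\in\R^m$, replacing $A$ by $x\mapsto Ax-a_0(x)c$ translates $A(C_{a_0})$ by $-c$. The boundary of a convex set is null, so the closed set of matrices with $0\in\partial A(C_{a_0})$ is null by Fubini's theorem.

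If $0$ is interior to $A(C_{a_0})$, then $A(P)=\R^m$ and case (b) applies. If $0\notin A(C_{a_0})$, separation gives $y$ with $A^*y\in\Omega$, and $y$ can be taken rational. Then the first row of $UA$ lies in $\Omega$ for some invertible rational matrix $U$. There are countably many such $U$, and $A\mapsto UA$ preserves both null sets and the piecewise continuity of $v$. It thus remains to treat almost every surjective $A=(a,A')$ with first row $a\in\Omega$.

For such $A$, there is $\kappa$ with $\|x\|\leq\kappa\|Ax\|$ on $P$, so $A(P)$ is closed. Call $A$ \emph{exceptional} if some point of $\partial A(P)$ has two preimages in $P$. This means that there are $x\neq x'$ in $P$ and $y\neq0$ with $Ax=Ax'$, $\scl y{Ax}=0$ and $A^*y\leq0$ on $P$. The exceptional matrices therefore form a $\sigma$-compact, hence measurable, set.

Fix $a$. If $A'$ has independent standard Gaussian entries, $\ker A$ is uniformly distributed among the $(d-m)$-dimensional subspaces of $\ker a$. A nonzero point of $\partial A(P)$ can be scaled to have first coordinate $1$. Since $A$ is open, its preimage is then a translate of $\ker A$ that meets $C_a$ but not its relative interior. By Zalgaller's theorem, $(a,A')$ is not exceptional for almost every $A'$. By Fubini's theorem, the exceptional set is null.

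If $A$ is not exceptional, the unique preimage in $P$ of $b\in\partial A(P)$ is a locally bounded function of $b$ with closed graph, hence continuous. So $v$ has a continuous restriction to the closed set $\partial A(P)$. It is also continuous on the interior of $A(P)$, by convexity. Both sets are $\sigma$-compact, which ends the proof.

\section{Obstructions to dual attainment}\label{sec-limits}

\subsection{A counterexample in finite dimension}

\begin{prpstn}
There are a closed pointed convex cone $P\subset\R^4$ and a linear map $A:\R^4\to\R^3$ with the following property. For every generator $K$ of $P$, there is $b\in A(P)$ such that $(\mathcal D_0)$ has no solution $y$ with $\Pi_K(A^*y)$ a singleton.
\end{prpstn}

\begin{proof}
Let $g:\R\to\R$ be nondecreasing and discontinuous exactly at the rationals. The set
\[\Gamma:=\{(\theta,t),\ 0\leq\theta\leq1,\ g(\theta^-)\leq t\leq g(\theta^+)\}\]
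is compact. Put $b_\theta:=(1,\theta,\theta^2)$ and $P:=\cone\conv\{(b_\theta,t),\ (\theta,t)\in\Gamma\}$, and let $A$ drop the last coordinate. The cone $P$ has a compact base, so it is closed and pointed. By strict convexity of $\theta\mapsto\theta^2$, the solutions of \eqref{system} for $b_\theta$ are the points $(b_\theta,t)$ with $(\theta,t)\in\Gamma$.

Suppose that the claim fails for some $K$. By Proposition~\ref{prop-duality}~(ii), for each $\theta\in[0,1]$ the problem $(\mathcal P_0)$ has a unique solution $(b_\theta,t(\theta))$. Consider
\[G_n:=\{(\theta,t)\in\Gamma,\ (b_\theta,t)\in\Pi_K(A^*y)\text{ for some }\|y\|\leq n\}.\]
This set is compact, as $\Pi_K$ has a closed graph. It lies in the graph of $t(\cdot)$ by Proposition~\ref{prop-duality}~(iii). So $t(\cdot)$ has a continuous restriction to the projection of $G_n$ on the $\theta$-axis. These compact projections cover $[0,1]$, and by Baire's theorem one of them contains a nontrivial interval. But $t=g$ at irrational points, and $g$ jumps at every rational, a contradiction.
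\end{proof}

For closed cones these dimensions are minimal. If $A$ has rank at most $2$, Theorem~\ref{thm-global}~(b) applies. If $A$ is injective, Theorem~\ref{thm-closed} applies with $S=A(P)$.

\subsection{A necessary condition in infinite dimension}

\begin{prpstn}
Suppose that, for some generator $K$, the problem $(\mathcal D_0)$ has a solution for every $b\in A(P)$. Then $A(P)$ has nonempty interior relative to $\overline{A(P)}$. In particular, if $P$ is a subspace, then $A(P)$ is closed.
\end{prpstn}

\begin{proof}
Let $b\in A(P)\setminus\{0\}$, let $y^\star$ solve $(\mathcal D_0)$, and put $y:=y^\star/v(b)$. Proposition~\ref{prop-duality}~(ii) and \eqref{Young} give
\begin{equation}\label{normalised}
\scl{A^*y}\cdot\leq j,\qquad\scl yb=v(b).
\end{equation}
Hence $w_n(b)=v(b)$ for $n\geq\|y\|$. The closed sets $\{v\leq w_n\}$ therefore cover the closed set $L:=A(K)$. By Baire's theorem, there are $n$ and an open set $U$ meeting $L$ such that $v=w_n$ on $L\cap U$. Multiplying a point of $L\cap U$ by a number slightly below $1$, we find $b_0\in U$ with $v(b_0)<1$. Shrink $U$ to an open ball around $b_0$ on which $w_n<1$.

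Suppose that $b\in A(P)\cap U$ has $v(b)>1$. On the segment $[b_0,b]$, the function $v$ is finite, convex and lower semicontinuous, hence continuous. So $v(b')=1$ at some point $b'$ of this segment. Then $b'\in L\cap U$ and $1=v(b')=w_n(b')<1$, which is absurd. Thus $A(P)\cap U\subset L$. Since $L$ is closed and $U$ is open, $\overline{A(P)}\cap U\subset L\subset A(P)$.
\end{proof}

\subsection{Dependence on the operator}

\begin{prpstn}
Let $P=\{x\in\R^3,\ x_1\geq0,\ x_3\geq0,\ x_1x_3\geq x_2^2\}$. For every generator $K$ of $P$, there are $A:\R^3\to\R^2$ and $b\in A(P)$ such that $(\mathcal D_0)$ has no solution.
\end{prpstn}

\begin{proof}
Suppose not. Put $p(\theta):=(1,\theta,\theta^2)$ and $f(\theta):=j(p(\theta))>0$. Given $\theta\in\R$ and $\tau=\pm1$, let $A$ have kernel spanned by $e:=p'(\theta)-\tau p(\theta)$, and let $b:=Ap(\theta)$. At the point $p(\theta)+se$ one has $x_1x_3-x_2^2=-s^2$. So $p(\theta)$ is the only solution of \eqref{system}, and $v(b)=f(\theta)$.

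By \eqref{normalised}, there is a linear form $z=A^*y\leq j$ with $\scl z{p(\theta)}=f(\theta)$ and $\scl ze=0$. Hence, for all $h\in\R$,
\[f(\theta+h)\geq\scl z{p(\theta+h)}=(1+\tau h)f(\theta)+z_3h^2.\]
Using both signs of $\tau$, we see that every $\theta$ is a strict local minimiser of $f$. This is impossible, since a function on $\R$ has at most countably many strict local minimisers.
\end{proof}

\appendix
\section{Elementary results on convex cones}

\begin{lmm}\label{lem-generators}
A convex cone $P\subset\R^d$ containing $0$ has a generator if and only if it is an $F_\sigma$ set. If $P$ is definable, it has a definable generator.
\end{lmm}

\begin{proof}
If $K$ is a generator, then $P=\bigcup_nnK$ is $F_\sigma$. Conversely, let $\Sigma$ be the intersection of $P$ with the unit sphere, and write $\Sigma=\bigcup_{i\geq1}C_i$ with $C_i$ compact. The set $\{0\}\cup\bigcup_ii^{-1}C_i$ is compact, and its convex hull is a generator.

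If $P$ is definable, cell decomposition writes $\Sigma$ as a finite union of definable locally closed sets $C_i$. Put $\delta_i(x):=\min\big(1,\operatorname{dist}(x,\overline{C_i}\setminus C_i)\big)$, the distance to the empty set being $+\infty$. This function is continuous, positive on $C_i$, and zero on $\overline{C_i}\setminus C_i$. So $E_i:=\{\delta_i(x)x,\ x\in\overline{C_i}\}$ is a compact definable subset of $P$ which meets every ray through $C_i$ outside the origin. The convex hull of $\{0\}\cup\bigcup_iE_i$ is a generator. It is definable by Carath\'eodory's theorem.
\end{proof}

The last lemma is a conic form of a result of Csisz\'ar and Mat\'u\v{s} on the faces of convex cores of measures \cite{CsM}. We include a proof.

\begin{lmm}\label{lem-faces}
Let $1<p<\infty$ and $A\in\mathcal L(L^p(\mu),\R^m)$. Then $A(L^p_+(\mu))$ has at most countably many faces.
\end{lmm}

\begin{proof}
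Write $Ax=\int xa\,d\mu$ with $a\in L^{p'}(\mu;\R^m)$, where $p'$ is the conjugate exponent. Let $\nu$ be the image under $a$ of the finite measure $\|a\|^{p'}\mu$. For a subspace $V\subset\R^m$, set
\[Q_V:=\{Ax,\ x\geq0,\ x=0\text{ a.e. outside }a^{-1}(V)\}.\]
If $W\subset V$ and $\nu(V\setminus W)=0$, then $Q_W=Q_V$.

If $\scl y\cdot\leq0$ on $Q_V$, then $\scl ya\leq0$ almost everywhere on $a^{-1}(V)$, and therefore $Q_V\cap y^\perp=Q_{V\cap y^\perp}$. Every nonempty face of a convex cone in $\R^m$ is reached by finitely many successive intersections with supporting hyperplanes. So every nonempty face of $A(L^p_+)=Q_{\R^m}$ is of the form $Q_V$.

Call a subspace $E$ \emph{charged} if it contains a Borel set $E^\flat$ with $\nu(E^\flat)>0$ that meets each proper subspace of $E$ in a $\nu$-null set. For distinct charged subspaces, the sets $E^\flat$ have null intersection. As $\nu$ is finite, there are at most countably many charged subspaces.

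If $V$ is not charged, a countable union of proper subspaces of $V$ of maximal measure covers $V$ up to a null set, since otherwise the remainder could serve as $V^\flat$. By induction on the dimension, every subspace $V$ is covered, up to a null set, by the charged subspaces it contains. Hence $Q_V=Q_W$, where $W$ is their span. This span is a sum of at most $m$ charged subspaces, which leaves countably many possibilities.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Asp} E. Asplund. Averaged norms. \emph{Israel J. Math.} 5 (1967).

\bibitem{BS} V. Bible and R. J. Smith. Smooth and polyhedral approximation in Banach spaces. arXiv:1509.00369 (2015).

\bibitem{BW} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83 (1981).

\bibitem{CDW} C. K. Chui, F. Deutsch and J. D. Ward. Constrained best approximation in Hilbert space. \emph{Constr. Approx.} 6 (1990).

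\bibitem{CM} R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} 156 (2011).

\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44 (2000).

\bibitem{CK} B. D. Craven and J. J. Koliha. Generalizations of Farkas' theorem. \emph{SIAM J. Math. Anal.} 8 (1977).

\bibitem{CsM} I. Csisz\'ar and F. Mat\'u\v{s}. Convex cores of measures on $\R^d$. \emph{Studia Sci. Math. Hungar.} 38 (2001).

\bibitem{DLW} F. Deutsch, W. Li and J. D. Ward. A dual approach to constrained interpolation from a convex subset of Hilbert space. \emph{J. Approx. Theory} 90 (1997).

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdDM} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85 (1994).

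\bibitem{FPST} V. P. Fonf, A. J. Pallares, R. J. Smith and S. Troyanski. Polyhedrality in pieces. \emph{J. Funct. Anal.} 266 (2014).

\bibitem{HL} O. Hern\'andez-Lerma and J. B. Lasserre. Cone-constrained linear equations in Banach spaces. \emph{J. Convex Anal.} 4 (1997).

\bibitem{Las} J. B. Lasserre. A Farkas lemma without a standard closure condition. \emph{SIAM J. Control Optim.} 35 (1997).

\bibitem{LP} M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. \emph{Math. Program.} 167 (2018).

\bibitem{MH} P. Math\'e and B. Hofmann. How general are general source conditions? \emph{Inverse Problems} 24 (2008).

\bibitem{PTZ24} C. Pouchol, E. Tr\'elat and C. Zhang. Constructive reachability for linear control problems under conic constraints. arXiv:2405.07684 (2024).

\bibitem{PTZ} C. Pouchol, E. Tr\'elat and C. Zhang. Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality. arXiv:2603.11859 (2026).

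\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press, 2014.

\bibitem{Tro} S. L. Troyanski. On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. \emph{Studia Math.} 37 (1971).

\bibitem{Zal} V. A. Zalgaller. $k$-dimensional directions singular for a convex body $F$ in $\R^n$. \emph{Zap. Nauchn. Sem. LOMI} 27 (1972).

\end{thebibliography}
\end{document}
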